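# Correlated Solutions of Aggregative Variational Inequalities: A Sharp Curvature Bound for Cournot Oligopolies

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the Selten–Szidarovszky technique from solutions of aggregative variational inequalities to correlated solutions. We apply it to Cournot oligopolies with capacities, differentiable convex costs and a twice continuously differentiable price function $p$ with $p'<0$, whose industry revenue vanishes at the origin and has a negative second derivative. Let $\rho(y)=2+yp''(y)/p'(y)$. We prove that if $\sqrt{\rho}$ varies by at most $2$, then the Nash equilibrium is the only correlated equilibrium, whatever the number of firms. The bound is exact: every range for $\rho$ that violates it admits an oligopoly with linear costs and a second correlated equilibrium. We also give a triopoly with a concave price function and linear costs in which a correlated equilibrium pays every firm more than the unique Nash equilibrium.

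**Keywords** Variational inequality · Correlated equilibrium · Selten–Szidarovszky technique · Cournot oligopoly · Sum-aggregative game

**Mathematics Subject Classification** 90C33 · 91A10 · 91B54

## 1 Introduction

A uniqueness theorem for Nash equilibria identifies the outcome of a game whose players act independently. If the players can condition on correlated signals, such as the private recommendations of a common adviser, then the relevant notion is Aumann's correlated equilibrium [1]. Uniqueness of the correlated equilibrium is a stronger property. It determines the long-run frequencies of play under calibrated learning and regret matching [7, 9], and it characterises strong robustness to incomplete information [5].

For Nash equilibria of sum-aggregative games there is a mature theory. Von Mouche and Szidarovszky [17] place it in the setting of aggregative variational inequalities. They show that the Selten–Szidarovszky technique (SS-technique) yields uniqueness well beyond the reach of monotonicity. For Cournot oligopolies with convex costs the decisive quantity is

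$$\rho(y):=2+\frac{yp''(y)}{p'(y)},\tag{1}$$

the reciprocal of the rate at which a monopolist passes a cost increase on to the price. The SS-technique only needs $\rho>0$.

Much less is known about correlated equilibria. Liu [11] proved uniqueness for linear oligopolies, and Yi [18] extended this to further specifications. Neyman [14] proved uniqueness for games with a smooth strictly concave potential. Ui [16] proved it for games whose payoff gradient is strictly monotone after multiplication by constant weights. See [5] for further conditions and [15] for coarse correlated equilibria. With $n$ firms and linear costs, however, weighted monotonicity requires $\rho\le 4n/(n-1)$ (Proposition 2.3). So it does not even cover all price functions $p(y)=A-y^k$.

We determine exactly which bounds on $\rho$ guarantee a unique correlated equilibrium. Within the class of oligopolies defined in Sect. 2.3, our main result (Theorem 4.1) is the following.

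> All oligopolies with $\underline\rho\le\rho\le\overline\rho$, with any number of firms and any convex costs, have a unique correlated equilibrium if and only if $\sqrt{\overline\rho}-\sqrt{\underline\rho}\le 2$.

Thus $\rho$ may be arbitrarily large, provided that it does not vary too much. The bound $\rho\le4$, which is what monotonicity allows for arbitrary $n$, is the special case $\underline\rho=0$. The necessity statement concerns classes of oligopolies: a particular oligopoly that violates the bound may still have a unique correlated equilibrium.

The proof combines two known ideas. The first is to add up the incentive constraints for deviations towards the Nash equilibrium [14, 16]. The second is to work with shares, which sum to one [3, 17]. The new ingredients are weights that depend nonlinearly on a firm's own output, and an inequality that bounds each firm's weighted marginal profit by the change in its share times the change in the price.

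Sect. 2 collects what standard arguments give. Sect. 3 proves sufficiency and Sect. 4 proves necessity. Sect. 5 treats concrete price functions and learning, and gives a triopoly with a concave price function and linear costs in which correlation benefits every firm. Examples with several Bayesian Cournot equilibria are in [6]; we are not aware of an earlier example with the properties of this triopoly. An appendix contains an elementary inequality.

## 2 Standard Technique

### 2.1 Setting

Let $N:=\{1,\dots,n\}$ with $n\ge2$, let $X_i:=[0,m_i]$ with $m_i>0$, and let $\mathbf X:=X_1\times\dots\times X_n$. Write $x_N:=\sum_l x_l$ and $\overline m:=\sum_l m_l$. For $i\in N$, let $t_i$ be a real Borel function on

$$\Delta_i:=\{(x,y)\mid x\in X_i,\ x\le y\le\overline m\}.$$

The aggregative variational inequality AVI is the variational inequality on $\mathbf X$ for the map with components $T_i(\mathbf x):=-t_i(x_i,x_N)$. So $\mathbf x^*\in\mathbf X$ is a solution if and only if

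$$t_i(x_i^*,x_N^*)(x-x_i^*)\le0\qquad(i\in N,\ x\in X_i).\tag{2}$$

**Definition 2.1** A Borel probability measure $\mu$ on $\mathbf X$ is a *correlated solution* of AVI if, for every $i\in N$, the function $T_i$ is $\mu$-integrable and

$$\int t_i(x_i,x_N)\,(\xi(x_i)-x_i)\,d\mu\le0$$

for every Borel function $\xi:X_i\to X_i$. $\diamond$

The point mass $\delta_{\mathbf x^*}$ is a correlated solution if and only if $\mathbf x^*$ is a solution. One may think of $x_i$ as a private recommendation to player $i$.

A measure with finite support is a correlated solution if the following *obedience condition* holds: the conditional expectation of $t_i$ is zero given any positive recommendation to $i$, and is nonpositive given the recommendation $0$.

The results of this section are known or routine. We include proofs for completeness.

### 2.2 Uniqueness

With constant weights, the following is the argument of [14, 16].

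**Lemma 2.1** *Let $\mathbf x^*$ be a solution of AVI. Suppose there are Borel functions $w_i:X_i\to\,]0,1]$ such that*

$$\sum_{i\in N}w_i(x_i)(x_i-x_i^*)\,t_i(x_i,x_N)<0\qquad(\mathbf x\in\mathbf X\setminus\{\mathbf x^*\}).\tag{3}$$

*Then $\delta_{\mathbf x^*}$ is the only correlated solution.* $\diamond$

**Proof** Let $\mu$ be a correlated solution. For each $i$, take $\xi(x)=x+w_i(x)(x_i^*-x)$ in Definition 2.1, and add the resulting inequalities. This shows that the left side of (3) has a nonnegative integral. It vanishes at $\mathbf x^*$ and is negative elsewhere, so $\mu=\delta_{\mathbf x^*}$. $\square$

### 2.3 Application: Cournot Oligopoly

Throughout, an *oligopoly* is a game with strategy sets $X_i$ and payoff functions

$$f_i(\mathbf x):=x_ip(x_N)-c_i(x_i),$$

where revenue is $0$ at $\mathbf x=\mathbf 0$, and where the following two assumptions hold.

**PRICE.** The function $p:\mathbb R_{++}\to\mathbb R$ is twice continuously differentiable with $p'<0$. The industry revenue $r(y):=yp(y)$ satisfies $r''<0$ and $\lim_{y\downarrow0}r(y)=0$.

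**COST.** Every $c_i:X_i\to\mathbb R$ is convex and continuously differentiable.

As $\rho=r''/p'$, we have $\rho>0$. The price may be unbounded near $0$. The capacities are harmless if the strategy sets are $\mathbb R_+$ and sufficiently large outputs are strictly dominated, as under Assumption EC of [17], since such outputs are never recommended.

The associated AVI is given, for $y>0$ and with $\sigma:=x/y$, by

$$t_i(x,y):=p(y)+xp'(y)-c_i'(x)=(1-\sigma)p(y)+\sigma r'(y)-c_i'(x).\tag{4}$$

The partial derivative $D_if_i(\mathbf 0)$ equals $p(0+)-c_i'(0)$. We let $t_i(0,0)$ be this number if it is finite, and $1$ otherwise.

Every $f_i$ is continuous. It is strictly concave in $x_i$, because

$$2p'(y)+xp''(y)=p'(y)\big(2(1-\sigma)+\sigma\rho(y)\big)<0.$$

The next result is classical; compare [3, 13, 17].

**Proposition 2.1** *An oligopoly has a unique Nash equilibrium $\mathbf x^*$. Moreover:*

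1. *If $\mathbf x^*=\mathbf 0$, then $t_i(x,y)<0$ for all $i$ and all $(x,y)\in\Delta_i$ with $y>0$.*
2. *If $x_i^*>0$, then $t_i(0,0)>0$.* $\diamond$

**Proof** A game with compact convex strategy sets and continuous payoffs that are concave in the own variable has a Nash equilibrium [4]. Every equilibrium satisfies (2).

If $\mathbf 0$ is an equilibrium, then $p(0+)\le c_i'(0)$ for all $i$. This gives statement 1, and uniqueness in this case. If $x_i^*>0$, then $p(0+)>p(x_N^*)>c_i'(x_i^*)\ge c_i'(0)$, which gives statement 2.

Finally, suppose $\mathbf x\ne\mathbf x'$ are equilibria with $0<x_N\le x_N'$. As shares sum to one, there is an $i$ with $x_i'>x_i$ and $x_i'/x_N'\ge x_i/x_N$. By (2), $t_i(x_i',x_N')\ge0\ge t_i(x_i,x_N)$. But $(1-\sigma)p(y)+\sigma r'(y)$ is strictly decreasing in both $\sigma$ and $y$, and $c_i'$ is nondecreasing. This contradicts (4). $\square$

Following [10], a Borel probability measure $\mu$ on $\mathbf X$ is a *correlated equilibrium* if

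$$\int\big(f_i(\xi(x_i);\mathbf x_{-i})-f_i(\mathbf x)\big)\,d\mu\le0\tag{5}$$

for every $i$ and every Borel function $\xi:X_i\to X_i$.

**Proposition 2.2** *Consider an oligopoly and its associated AVI.*

1. *Every correlated equilibrium is a correlated solution.*
2. *Every correlated solution with no mass at $\mathbf 0$ is a correlated equilibrium.* $\diamond$

**Proof** 1. Fix $i$ and $\xi$. For $0<\tau\le1$, the function

$$\tau^{-1}\big(f_i(x_i+\tau(\xi(x_i)-x_i);\mathbf x_{-i})-f_i(\mathbf x)\big)$$

is bounded and, by (5), has a nonpositive integral. By concavity it increases to $D_if_i(\mathbf x)(\xi(x_i)-x_i)$ as $\tau\downarrow0$, where $\infty\cdot0=0$. By monotone convergence, this limit is integrable and has a nonpositive integral.

The function $D_if_i$ is bounded outside every neighbourhood of $\mathbf 0$. So the choice $\xi\equiv m_i$ shows that $D_if_i$ is integrable. In particular, it is finite and equal to $t_i(x_i,x_N)$ almost everywhere.

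2. By concavity, the integrand in (5) is at most $t_i(x_i,x_N)(\xi(x_i)-x_i)$ for $\mathbf x\ne\mathbf 0$. $\square$

The following proposition shows where monotonicity stops. See [8] for a curvature threshold for monotonicity in atomic splittable congestion games.

**Proposition 2.3** *Consider an oligopoly with linear costs and equal capacities $m$. If $(\lambda_1T_1,\dots,\lambda_nT_n)$ is monotone on the interior of $\mathbf X$ for some constants $\lambda_i>0$, then $\rho(y)\le4n/(n-1)$ for $0<y\le m$.* $\diamond$

**Proof** At a point with aggregate $y$ and shares $\sigma_i$, the Jacobi matrix of $\mathbf T$ has entries $-p'(y)\big(\delta_{ij}+1+(\rho(y)-2)\sigma_i\big)$. So

$$\sum_i\lambda_iv_i\big(v_i+(1+(\rho(y)-2)\sigma_i)v_N\big)\ge0$$

for all $\mathbf v\in\mathbb R^n$ and, by continuity, for all share vectors. Averaging over the permutations of $N$, we may assume that every $\lambda_i=1$. Now take $\sigma_1=1$, $v_1=-1$ and $v_i=2/(n-1)$ for $i\ne1$. $\square$

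## 3 SS-Technique for Correlated Solutions

### 3.1 Assumptions

The proof of Proposition 2.1 compares two profiles through their shares. The following assumption makes such a comparison possible for random profiles. It concerns a general AVI with a nonzero solution $\mathbf x^*$.

**SHARE.** There are a function $\Theta:\,]0,\overline m]\to\mathbb R$ and Borel functions $w_i:X_i\to\,]0,1]$ such that, for every $i$ and every $(x,y)\in\Delta_i$ with $y>0$,

$$w_i(x)(x-x_i^*)\,t_i(x,y)\le\Big(\frac xy-\frac{x_i^*}{x_N^*}\Big)\Theta(y),\tag{6}$$

with strict inequality if $x\ne x_i^*$.

Unlike (3), inequality (6) involves only one player and two real variables.

**Proposition 3.1** *Suppose Assumption SHARE holds, and $t_i(0,0)>0$ whenever $x_i^*>0$. Then $\delta_{\mathbf x^*}$ is the only correlated solution.* $\diamond$

**Proof** For $\mathbf x\notin\{\mathbf 0,\mathbf x^*\}$, add the inequalities (6) at the points $(x_i,x_N)$. The right sides sum to $0$ and at least one inequality is strict, so (3) holds. At $\mathbf x=\mathbf 0$, (3) follows from the assumption on $t_i(0,0)$. Apply Lemma 2.1. $\square$

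### 3.2 An Inequality for Price Functions

For $x,s\ge0$, define

$$M(x,s):=\frac{xs\log(x/s)}{x-s}\quad\text{if }xs>0\text{ and }x\ne s,$$

with $M(s,s):=s$, and $M(x,s):=0$ if $xs=0$. In the next lemma, $a$ plays the role of $-p'$.

**Lemma 3.1** *Let $\beta\ge1$, let $J\subseteq\mathbb R_{++}$ be an interval containing $1$, and let $a:J\to\mathbb R_{++}$ be continuously differentiable with $a(1)=1$. Suppose that $\rho(y):=2+ya'(y)/a(y)$ satisfies*

$$\rho>0\quad\text{and}\quad|\sqrt\rho-\beta|\le1\quad\text{on }J.$$

*Put $I(y):=\int_1^ya(u)\,du$. Then for all $y\in J$, $s\in[0,1]$ and $x\ge0$ with $x\ne s$,*

$$(x-s)\big(I(y)+xa(y)-s\big)>\big(1+(\beta^2-1)M(x,s)\big)\Big(\frac xy-s\Big)I(y).\tag{7}$$

$\diamond$

**Proof** Let $G$ be the left side of (7) minus the right side. Three cases are immediate:

- If $y=1$, then $G=(x-s)^2>0$.
- If $x=0$, then $G=s^2>0$.
- If $s=0$, then $G=x^2a(y)+x(1-1/y)I(y)>0$.

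So suppose $x,s>0$ and $y\ne1$. With $\sigma:=x/y$, we have

$$\frac G{I(y)}=\sigma(y-1)+(x-s)Q-(\beta^2-1)M(x,s)(\sigma-s),\qquad Q:=\sigma\,\frac{ya(y)}{I(y)}-\frac s{I(y)}.\tag{8}$$

Define $L$, $K$ and $D$ by $y=e^{2L}$, $x/s=e^{2K}$ and $D:=K-L$. Then $L\ne0$, $K\ne0$ and $\sigma/s=e^{2D}$.

*Reduction to constant curvature.* Put $g(u):=\rho(e^u)-1$. Then $e^ua(e^u)=\exp\int_0^ug$, and hence

$$I(y)=\int_0^{2L}\exp\Big(\int_0^ug\Big)du,\qquad\frac{I(y)}{ya(y)}=\int_0^{2L}\exp\Big(-\int_u^{2L}g\Big)du.$$

Both expressions have the sign of $L$. For either sign of $L$, a pointwise increase of $g$ increases the first and decreases the second. It therefore increases $Q$.

So $Q$ lies between the two values obtained on replacing $g$ by its minimum and by its maximum between $0$ and $2L$. By the intermediate value theorem, some constant $\gamma$ between these extremes gives the same $Q$. It satisfies

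$$\gamma>-1,\qquad|\sqrt{\gamma+1}-\beta|\le1.$$

*Hyperbolic form.* Let $\varphi(u):=\sinh(u)/u$ with $\varphi(0):=1$. Evaluating the two integrals for the constant $\gamma$ gives

$$Q=\sqrt{s\sigma}\,\frac{\sinh(D+\gamma L)}{L\varphi(\gamma L)}.$$

Furthermore,

$$y-1=2e^L\sinh L,\qquad x-s=2\sqrt{s\sigma}\,e^L\sinh K,$$

$$\sigma-s=2\sqrt{s\sigma}\,\sinh D,\qquad M(x,s)=\frac{\sqrt{s\sigma}\,e^L}{\varphi(K)}.$$

Substitution in (8) yields

$$\frac G{2s\sigma e^LI(y)}=\Big(\frac1s-1\Big)\sinh L+H(K,L),\tag{9}$$

where

$$H(K,L):=\sinh L+\frac{\sinh K\,\sinh(D+\gamma L)}{L\varphi(\gamma L)}-(\beta^2-1)\frac{\sinh D}{\varphi(K)}.\tag{10}$$

By Lemma A.1 in Appendix A, $H(K,L)>0$ for $L>0$. Also $H(-K,-L)=-H(K,L)$. As $s\le1$, the right side of (9) is therefore nonzero and has the sign of $L$. Since $I(y)$ has that sign too, $G>0$. $\square$

### 3.3 Uniqueness

**Theorem 3.1** *Consider an oligopoly, so that PRICE and COST hold. If*

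$$\sup_{0<y\le\overline m}\sqrt{\rho(y)}\;-\inf_{0<y\le\overline m}\sqrt{\rho(y)}\;\le\;2,\tag{11}$$

*then the point mass at its Nash equilibrium is its only correlated equilibrium.* $\diamond$

**Proof** Let $\mathbf x^*$ be the Nash equilibrium. By Proposition 2.2(1), it suffices to show that $\delta_{\mathbf x^*}$ is the only correlated solution. If $\mathbf x^*=\mathbf 0$, this follows from Proposition 2.1(1) and Lemma 2.1 with $w_i\equiv1$.

Suppose $\mathbf x^*\ne\mathbf 0$. A change of the units of output and money does not affect (11), so we may assume that $x_N^*=1$ and $p'(1)=-1$. Put

$$a:=-p',\qquad I(y):=p(1)-p(y),\qquad\beta:=1+\inf_{0<y\le\overline m}\sqrt{\rho(y)}.$$

By (11), Lemma 3.1 applies on $J=\,]0,\overline m]$.

Fix $i$ and write $s:=x_i^*\in[0,1]$. By (4),

$$t_i(x,y)=t_i(s,1)-\big(I(y)+xa(y)-s\big)-\big(c_i'(x)-c_i'(s)\big).$$

Using (2) and the convexity of $c_i$, we obtain

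$$(x-s)\,t_i(x,y)\le-(x-s)\big(I(y)+xa(y)-s\big).\tag{12}$$

Now define

$$w_i(x):=\frac1{1+(\beta^2-1)M(x,s)},\qquad\Theta(y):=p(y)-p(1)=-I(y).$$

For $x\ne s$, inequalities (12) and (7) give (6) with strict inequality. For $x=s$, (6) reads $0\le s(1-1/y)I(y)$, which is true. So SHARE holds, and Propositions 2.1(2) and 3.1 complete the proof. $\square$

## 4 Sufficient and Necessary Conditions

### 4.1 Correlated Entry

We construct correlated equilibria in markets whose Nash equilibrium is a monopoly. Occasionally the incumbent is told to reduce its output from $y_0$ to $x$, while randomly chosen entrants bring the aggregate to $y_-$ or $y_+$.

Given $0<x<y_-<y_0<y_+$, put

$$u_\pm:=p(y_\pm)+xp'(y_\pm)-r'(y_0),\qquad e_\pm:=(y_\pm-x)\big(p(y_\pm)-p(y_0)\big).$$

**Lemma 4.1** *Suppose $p$ satisfies PRICE, the ratio $(y_+-x)/(y_--x)$ is rational, and*

$$u_->0>u_+,\qquad u_-e_+-u_+e_->0.\tag{13}$$

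*Then some oligopoly with price function $p$ and linear costs has a correlated equilibrium with finite support that is not a point mass.* $\diamond$

**Proof** Define the probabilities $\pi_+:=u_-/(u_--u_+)$ and $\pi_-:=1-\pi_+$. By (13),

$$\pi_+u_++\pi_-u_-=0,\qquad\pi_+e_++\pi_-e_->0.\tag{14}$$

There are arbitrarily small $h>0$ for which both $k_\pm:=(y_\pm-x)/h$ are integers. By the inequality in (14), we can fix such an $h$ with

$$\kappa:=\frac{\sum_\pm\pi_\pm k_\pm\big(p(y_\pm)+hp'(y_\pm)\big)}{\sum_\pm\pi_\pm k_\pm}>p(y_0).$$

Let firm $1$ have marginal cost $r'(y_0)$ and capacity at least $y_0$. Let there be $k_+$ entrants, each with marginal cost $\kappa$ and capacity at least $h$. The Nash equilibrium is $(y_0,0,\dots,0)$.

For $0<\varepsilon<1$, define $\mu$ as follows.

- With probability $1-\varepsilon$, the profile is $(y_0,0,\dots,0)$.
- With probability $\varepsilon\pi_\pm$, firm $1$ produces $x$, each member of a uniformly chosen set of $k_\pm$ entrants produces $h$, and the other entrants produce $0$. The aggregate is then $y_\pm$.

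We check the obedience condition. Given the recommendation $y_0$, the marginal profit of firm $1$ is $0$. Given $x$, its expected marginal profit is $0$ by (14).

Given the recommendation $h$, an entrant assigns to $y_\pm$ probabilities proportional to $\pi_\pm k_\pm$. Its expected marginal profit is $0$ by the definition of $\kappa$. Given $0$, its expected marginal profit tends to $p(y_0)-\kappa<0$ as $\varepsilon\downarrow0$.

So for small $\varepsilon$, $\mu$ is a correlated solution. By Proposition 2.2(2), it is a correlated equilibrium. $\square$

Adding the same constant to $p$ and to all marginal costs leaves the payoffs unchanged. So all marginal costs and all feasible prices may be taken positive.

### 4.2 The Exact Bound

**Theorem 4.1** *Let $0\le\underline\rho\le\overline\rho<\infty$ with $\overline\rho>0$. For oligopolies satisfying PRICE and COST, with any number of firms, the following three statements are equivalent.*

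- *(a). $\sqrt{\overline\rho}-\sqrt{\underline\rho}\le2$.*
- *(b). Every oligopoly with $\underline\rho\le\rho\le\overline\rho$ has a unique correlated equilibrium.*
- *(c). Every oligopoly with $\underline\rho\le\rho\le\overline\rho$, linear costs and an infinitely differentiable price function has a unique correlated equilibrium.* $\diamond$

**Proof** '(a) ⇒ (b)' is Theorem 3.1, and '(b) ⇒ (c)' is clear.

'(c) ⇒ (a)': suppose (a) fails. Choose positive $\rho_-,\rho_+\in[\underline\rho,\overline\rho]$ and a rational $\beta$ with

$$\sqrt{\rho_-}+1<\beta<\sqrt{\rho_+}-1.\tag{15}$$

For a measurable function $R:\mathbb R_{++}\to[\rho_-,\rho_+]$, define a price function by

$$p(1)=0,\qquad p'(y)=-\exp\int_1^y\frac{R(u)-2}u\,du.\tag{16}$$

First let $R=\rho_-$ on $]0,1[$ and $R=\rho_+$ on $[1,\infty[$. Take $y_0=1$, $y_\pm=1\pm\eta$ and $x=1-\beta\eta$. The ratio in Lemma 4.1 is $(\beta+1)/(\beta-1)$, which is rational. As $\eta\downarrow0$,

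$$u_-=(\rho_-+\beta-1)\eta+O(\eta^2),\qquad u_+=-(\rho_+-\beta-1)\eta+O(\eta^2),$$

$$e_-=(\beta-1)\eta^2+O(\eta^3),\qquad e_+=-(\beta+1)\eta^2+O(\eta^3).$$

By (15), we have $0<\rho_-+\beta-1<\beta(\beta-1)$ and $\rho_+-\beta-1>\beta(\beta+1)$. Hence

$$\lim_{\eta\downarrow0}\frac{u_-e_+-u_+e_-}{\eta^3}=(\beta-1)(\rho_+-\beta-1)-(\beta+1)(\rho_-+\beta-1)>0.$$

So we can fix $\eta\in\,]0,1/\beta[$ for which (13) holds.

Now modify $R$ on $[1-\delta,1+\delta]$ so that it becomes infinitely differentiable, with values still in $[\rho_-,\rho_+]$. As $\delta\downarrow0$, the resulting $p$ and $p'$ converge locally uniformly to the original ones. So (13) persists for small $\delta$.

The new price function has $\rho=R$. Near $0$, its derivative is a constant multiple of $y^{\rho_--2}$, so $yp(y)\to0$. Thus PRICE holds, and Lemma 4.1 contradicts (c). $\square$

With linear costs, $D_1t_i=p'<0$ and $(xD_1+yD_2)t_i=yp'(1-\sigma+\sigma\rho)<0$. So the oligopolies just constructed satisfy Assumptions LFH and DIR of [17], which give at most one nonzero solution. These assumptions therefore do not give a unique correlated solution.

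## 5 Applications

### 5.1 Concrete Price Functions

**Corollary 5.1** *Under COST, and for any number of firms, the correlated equilibrium is unique in each of the following cases.*

1. *The pass-through rate is constant (see [2]): $p(y)=A-By^k/k$ with $B>0$, $k>-1$ and $k\ne0$, or $p(y)=A-B\log y$ with $B>0$.*
2. *$p(y)=A-\sum_{k=1}^{10}B_ky^k$, where the $B_k$ are nonnegative and not all zero.*
3. *PRICE holds and the pass-through rate $1/\rho$ lies in $[1/9,1]$ on $]0,\overline m]$.* $\diamond$

**Proof** In case 1, $\rho$ is a positive constant. In case 2, $\rho(y)$ is a weighted average of the numbers $k+1$, and $\sqrt{11}-\sqrt2<2$. In case 3, $1\le\sqrt\rho\le3$. In each case PRICE and (11) hold. $\square$

Logit demand shows both kinds of behaviour. Let $p(y)=A+\log((1-y)/y)$ on $]0,0.995]$, continued by its second-order Taylor polynomial at $0.995$. Then PRICE holds, and $\rho(y)=1/(1-y)$ on this interval.

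If the total capacity is at most $8/9$, then case 3 applies. On the other hand, for $(x,y_-,y_0,y_+)=(0.95,0.98,0.99,0.995)$ one finds

$$u_-\approx52.23,\qquad u_+\approx-91.65,\qquad e_-\approx0.02110,\qquad e_+\approx-0.03142.$$

So $u_-e_+-u_+e_-\approx0.29$, and Lemma 4.1 gives an oligopoly with several correlated equilibria.

### 5.2 Learning

The link between regret and correlated equilibrium [7, 9] gives the following consequence.

**Corollary 5.2** *Consider an oligopoly satisfying (11), with Nash equilibrium $\mathbf x^*$. Let $\mathbf x^1,\mathbf x^2,\dots$ be a sequence in $\mathbf X$ such that, for every $i$ and every continuous $\xi:X_i\to X_i$,*

$$\limsup_{k\to\infty}\frac1k\sum_{l=1}^k\big(f_i(\xi(x_i^l);\mathbf x^l_{-i})-f_i(\mathbf x^l)\big)\le0.$$

*Then $\frac1k\sum_{l=1}^k\|\mathbf x^l-\mathbf x^*\|\to0$.* $\diamond$

**Proof** Every weak limit point $\mu$ of the empirical distributions satisfies (5) for continuous $\xi$. Every Borel $\xi$ is, almost everywhere for the $i$-th marginal of $\mu$, a limit of continuous ones. By dominated convergence, $\mu$ is a correlated equilibrium, so $\mu=\delta_{\mathbf x^*}$. As $\mathbf X$ is compact, the empirical distributions converge weakly to $\delta_{\mathbf x^*}$. $\square$

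### 5.3 Identical Firms, Duopolies and Triopolies

In two situations no upper bound on $\rho$ is needed. The first is a duopoly with a concave price function. After one strategy order is reversed, this is a supermodular game with a unique Nash equilibrium. Such a game is dominance solvable and has a unique correlated equilibrium [12]. The second is that of identical firms, where constant weights as in [16] suffice.

**Proposition 5.1** *An oligopoly whose firms have the same cost function and the same capacity has a unique correlated equilibrium.* $\diamond$

**Proof** The unique Nash equilibrium is symmetric. As in the proof of Theorem 3.1, we may assume that it is nonzero and normalise, so that $x_i^*=1/n$. For $y=x_N>0$, summing (12) gives

$$-\sum_i\Big(x_i-\frac1n\Big)t_i(x_i,y)\ge a(y)\sum_i\Big(x_i-\frac yn\Big)^2+(y-1)\Big(I(y)+\frac{ya(y)-1}n\Big).$$

The last bracket vanishes at $y=1$ and has derivative $a(y)(n-1+\rho(y))/n>0$. Together with Proposition 2.1(2), this gives (3) with $w_i\equiv1$. $\square$

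With three firms, of which only two are identical, uniqueness can fail in a way that benefits all of them.

**Theorem 5.1** *There is a triopoly with a concave price function and linear costs that has a correlated equilibrium in which every firm has a higher expected profit, and the expected aggregate output is lower, than in the unique Nash equilibrium.* $\diamond$

**Proof** Define $p(y)=7000-y$ for $y\le4000$, $p'(4000+u)=\cos(\pi u)-2$ for $0\le u\le1$, and $p'(y)=-3$ for $y\ge4001$. Then $p$ is concave, satisfies PRICE, and has $p(4001)=2998$. Let the capacities be $(2100,2100,100)$. Firms $1$ and $2$ have marginal cost $999$. The marginal cost $\kappa$ of firm $3$ is chosen below. Put $\Pi:=4000\cdot2001$.

| Profile | Weight | $x_N$ | $t_1$ | $t_2$ | $t_3+\kappa$ | $f_1+f_2-\Pi$ |
|---|---|---|---|---|---|---|
| $(2000,2000,0)$ | $\omega_0$ | $4000$ | $1$ | $1$ | $3000$ | $0$ |
| $(1993,1993,6)$ | $\omega_1$ | $3992$ | $16$ | $16$ | $3002$ | $3874$ |
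| $(1993,2002,6)$ | $\omega_2$ | $4001$ | $-3980$ | $-4007$ | $2980$ | $-17995$ |
| $(1995,2002,0)$ | $\omega_3$ | $3997$ | $9$ | $2$ | $3003$ | $5988$ |
| $(1995,2000,6)$ | $\omega_4$ | $4001$ | $-3986$ | $-4001$ | $2980$ | $-17995$ |

Each of the last three profiles also occurs, with the same weight, with the outputs of firms $1$ and $2$ interchanged. Let $\omega_2=1$ and define the other weights by

$$16\omega_1=3980\omega_2,\qquad2\omega_3=4007\omega_2,\qquad9\omega_3=3986\omega_4,\qquad\omega_0=4001\omega_4.\tag{17}$$

Let $\mu$ be the probability measure on these eight profiles that is proportional to the weights.

*Obedience.* For firms $1$ and $2$, the equations (17) are the obedience conditions for the recommendations $1993$, $2002$, $1995$ and $2000$, respectively.

Let $\kappa$ be the conditional expectation of the marginal revenue of firm $3$ given $x_3=6$. As $\omega_1>248$ and $2\omega_2+2\omega_4<12$, we have

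$$\kappa>3002-22\cdot\tfrac{12}{260}>3000.9.$$

As $\omega_0>9\omega_3$, its expected marginal revenue given $x_3=0$ is less than $3000+\frac6{11}<\kappa$. So $\mu$ is a correlated equilibrium by Proposition 2.2(2).

*Comparison.* The function $z\mapsto t_1(z,2z)$ is positive at $2000$ and negative at $2000.5$. Let $z$ be a zero in between. As $p(2z)<3000<\kappa$, the Nash equilibrium is $(z,z,0)$. There firm $3$ earns $0$. Firms $1$ and $2$ each earn less than $\Pi/2$, because $y(p(y)-999)$ is strictly decreasing for $y\ge4000$.

Under $\mu$, the profiles with aggregate $3997$ have total weight $4007$, while those with aggregate $4001$ have total weight less than $12$. So the table shows that the expected aggregate is below $4000<2z$ and that the expectation of $f_1+f_2$ exceeds $\Pi$. By symmetry, firms $1$ and $2$ each earn more than $\Pi/2$. Finally, by the definition of $\kappa$, the expected profit of firm $3$ given $x_3=6$ is $36$ times the conditional expectation of $-p'(x_N)$, which is positive. $\square$

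## 6 Conclusions

The share argument behind the SS-technique extends to correlated solutions once each player's marginal payoff is weighted by a suitable function of that player's own action. For oligopolies satisfying PRICE and COST, the Nash equilibrium is always unique. A range for $\rho$ guarantees a unique correlated equilibrium for every number of firms exactly when the corresponding range for $\sqrt\rho$ has length at most $2$.

Two questions remain open. The number of firms in Lemma 4.1 is not bounded in advance, and we have not determined the best bound for a fixed number of firms. Nor have we characterised the individual price functions for which uniqueness holds for all convex costs.

## Appendix A: A Hyperbolic Inequality

The function $\varphi(u)=\sinh(u)/u$ is even and increasing on $\mathbb R_+$, and satisfies $1\le\varphi(u)\le\cosh u$.

**Lemma A.1** *Suppose $\beta\ge1$, $\gamma>-1$ and $|\sqrt{\gamma+1}-\beta|\le1$. Then the function $H$ in (10), with $D=K-L$, is positive for all $L>0$ and $K\ne0$.* $\diamond$

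**Proof** Put $\theta:=\gamma+1>0$ and $S:=L\varphi(\gamma L)$, so that $\sinh(\gamma L)=\gamma S$. The identity

$$\sinh(D+L)\sinh(D+\gamma L)=\sinh L\sinh(\gamma L)+\sinh D\sinh(D+\theta L)$$

shows that the sum of the first two terms of $H$ is

$$H_0:=\theta\sinh L+\frac{\sinh D\,\sinh(D+\theta L)}S.\tag{18}$$

*Case $K>L$.* Here $D>0$. As $|\gamma|\le\max\{1,\theta\}$, we have $S\le\varphi(\theta L)\sinh L$. Therefore

$$\frac{\sinh(D+\theta L)}S\ge\frac{\sinh D\cosh(\theta L)+\cosh D\sinh(\theta L)}{\varphi(\theta L)\sinh L}>\frac{\sinh D}{\sinh L}+\frac\theta{\varphi(L)}.$$

Using (18), the bound $\varphi(K)\ge\varphi(L)\ge1$ and the inequality of arithmetic and geometric means, we obtain

$$\frac H{\sinh D}>\theta\,\frac{\sinh L}{\sinh D}+\frac{\sinh D}{\sinh L}+\frac{\theta+1-\beta^2}{\varphi(L)}\ge2\sqrt\theta+\frac{\theta+1-\beta^2}{\varphi(L)}\ge\frac{(1+\sqrt\theta)^2-\beta^2}{\varphi(L)}\ge0.$$

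*Case $0<K\le L$.* Here $D\le0$, so $H\ge H_0$. The quantity

$$\frac{\sinh(D+\gamma L)}{L\varphi(\gamma L)}=\frac{e^D}{\int_0^{2L}e^{-\gamma u}\,du}-\frac{e^{-D}}{\int_0^{2L}e^{\gamma u}\,du}$$

is strictly increasing in $\gamma$. As $\sinh K>0$, $H_0$ exceeds its value for $\gamma=-1$. By (18), which also holds for $\theta=0$, that value is $\sinh^2D/\sinh L\ge0$.

*Case $K<0$.* Put $k:=-K>0$ and $b:=(\gamma-1)L$. Then

$$H=\sinh L-\frac{\sinh k\,\sinh(b-k)}S+(\beta^2-1)\frac{\sinh(k+L)}{\varphi(k)}.$$

This is positive if $b\le k$. So suppose $b>k$, which implies $0<b<\gamma L$. As $\coth u\ge1/u$ for $u>0$,

$$\frac{\sinh k\,\sinh(b-k)}S=\frac{\sinh b}{S\,(\coth k+\coth(b-k))}\le\frac{k(b-k)\,\varphi(b)}{L\varphi(\gamma L)}\le\frac{k(b-k)}L.$$

Also $\sinh L>L$ and $\sinh(k+L)\ge(k+L)\varphi(k)$. Hence

$$H>L-\frac{k(b-k)}L+(\beta^2-1)(k+L)=\frac{(k-\beta L)^2}L+\big((\beta+1)^2-\theta\big)k\ge0.\qquad\square$$
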